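# Normalized Margins in Preference Learning: The Minimax-Rate Estimator Dominates the SVM for Independent Isotropic Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preferred direction can be estimated from pairwise comparisons by the hard-margin support vector machine (SVM), or by the minimax-rate estimator, which first scales each difference vector to unit length. We ask which is more accurate. For a linear cost and independent, error-free comparisons with spherically symmetric differences, we show that the angular error of the minimax-rate estimator is stochastically no larger, for every sample size and in every dimension $n\ge2$. The inequality is strict at every angle in $(0,\pi/2)$ if there are at least two comparisons and the lengths are not constant. Moreover, the error decreases monotonically as the lengths are evened out. A non-strict counterpart is proved for the Chebyshev estimator of an ideal point, when the comparison planes are independent and isotropic about that point, with log-concave offsets.

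**Keywords:** Preference Learning, Support Vector Machines, Chebyshev Center, Stochastic Dominance

## 1 Introduction: Two Centers of One Cone

A judge who compares alternatives according to a linear cost reveals, with each answer, a halfspace containing the gradient of that cost. After a number of answers, the gradient is known to lie in a polyhedral cone, and one direction in this cone must be reported.

Kingston, von Hinezmeyer and Egerstedt [8] propose the direction farthest from the walls of the cone, which they call the *minimax-rate* solution. They observe that it differs from the usual SVM solution only by a factor $1/\|d_i\|$ in each constraint, where $d_i$ is the difference between the compared alternatives. Their Figure 3 shows the two estimates next to the true direction, each optimal by its own criterion. Which of them should be expected to lie closer to the truth?

In the plane there is a simple answer. Under a uniform prior, the true direction is uniform on the feasible arc, and the minimax-rate solution is the midpoint of that arc. In higher dimensions this argument is lost, because the center of the largest inscribed cap is in general not the Bayes estimate. Nor is it enough to note that, for isotropic data, the lengths $\|d_i\|$ carry no information. A random perturbation of an imperfect estimator could still improve it on average.

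We show that, for independent, error-free, isotropic comparisons, this perturbation never helps. The conclusion concerns the entire distribution of the error, and involves no limit and no unspecified constant.

## 2 Margins and Normalization

The classification of difference vectors by an SVM is a standard approach to preference learning [6, 7], and normalization has long been discussed in classification. The closest earlier result is due to Herbrich and Graepel [4]. They proved a PAC-Bayesian error bound in terms of the normalized margin, and recommended unit-length feature vectors on the strength of that bound and of experiments. See also [3], and [5] for the relation between inscribed balls and Bayes points. However, upper bounds, including sharp worst-case ones such as [2], do not determine which of two estimators has the smaller error on a given distribution.

Exact errors are available when the dimension and the sample size tend to infinity together. The maximum-margin classifier is treated in this way in [9, 10], and a replica analysis of two-cluster data with random scales is given in [1]. To our knowledge, no finite-sample ordering of the actual errors with and without normalization was known. Theorem 1 provides one for isotropic data.

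Our approach is to deform one estimator into the other. The resulting change in risk splits into terms indexed by pairs of tight constraints. Changes of variables of the Blaschke–Petkantschin type, familiar from integral geometry [11], then reduce the sign of each term to an inequality on the circle. All the formulas needed are derived below.

After formulating the problem in Section 3, we prove the circle inequality in Section 4. Section 5 treats directions and points in turn, and Section 6 gives applications, together with an example showing that isotropy cannot simply be dropped.

## 3 Problem Formulation

Let $(x_i^1,x_i^2)$, $i=1,\dots,N$, be pairs in $\mathbb R^n$, with $n,N\ge2$ and with $x_i^1$ preferred to $x_i^2$. Define $d_i=x_i^2-x_i^1$ and $u_i=d_i/\|d_i\|$. We attach to the comparisons a vector of *weights* $a\in(0,\infty)^N$, which is deterministic until Section 6.

In the *unbounded case*, the cost of $x$ is $\langle x,y\rangle$ for an unknown unit vector $y$, so that $\langle u_i,y\rangle>0$. The estimate of $y$ and its error are

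$$w(a)=\operatorname{argmin}\{\|w\|^2 : \langle u_i,w\rangle\ge a_i\ \ \forall i\},\qquad \theta(a)=\angle(w(a),y). \tag{1}$$

The choice $a=\mathbf 1=(1,\dots,1)$ is the minimax-rate problem [8, (48)], and $a_i=1/\|d_i\|$ is the hard-margin SVM without bias.

**Assumption U.** The $u_i$ are independent and uniform on the unit hemisphere $\{u:\langle u,y\rangle>0\}$.

In the *bounded case*, the cost is $\|x-\bar x\|^2$ for an unknown point $\bar x$. Let $s_i=\langle u_i,\frac12(x_i^1+x_i^2)-\bar x\rangle$ be the signed distance from $\bar x$ to the $i$-th comparison plane. It is negative when the answer is wrong. The estimate $x(a)$ solves

$$\max_{x,r}\ r\quad\text{s.t.}\quad\langle u_i,x-\bar x\rangle+a_ir\le s_i\ \ \forall i, \tag{2}$$

from whose constraints $\bar x$ cancels. For $a=\mathbf 1$ this is the Chebyshev center [8, (17)].

**Assumption B.** The $u_i$ and $s_i$ are all independent, each $u_i$ is uniform on the unit sphere, and the $s_i$ have a common log-concave density $g$.

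We call $a'$ *flatter* than $a$, written $a'\preceq a$, if after a common relabeling

$$a'_1\le\dots\le a'_N\qquad\text{and}\qquad a_1/a'_1\le\dots\le a_N/a'_N. \tag{3}$$

In particular, $\mathbf 1\preceq a$ for every $a$. Along the segment $a(\sigma)=(1-\sigma)a'+\sigma a$, condition (3) gives, for $i>j$,

$$a_i(\sigma)\ge a_j(\sigma),\qquad c_{ij}\triangleq\dot a_i\,a_j(\sigma)-\dot a_j\,a_i(\sigma)=a_ia'_j-a_ja'_i\ge0. \tag{4}$$

## 4 An Inequality on the Circle

Let $T$ be a Euclidean space of dimension at least two, $e\in T$ a unit vector, and $S\in(0,\pi)$. For a unit vector $f\perp e$ in $T$ and angles $\varphi_1,\varphi_2>0$ with sum $S$, define

$$t_1=-\cos\varphi_1\,e+\sin\varphi_1\,f,\qquad t_2=-\cos\varphi_2\,e-\sin\varphi_2\,f. \tag{5}$$

These are the pairs of unit vectors at angle $S$ whose connecting arc passes through $-e$. We write $df$ for surface measure, which on a zero-dimensional sphere is counting measure.

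**Lemma 1.** *Let $z\in T$, $z^\perp=z-\langle z,e\rangle e$, and $b_1\ge b_2$. Suppose that either*

*(i) $g$ is a log-concave density and $W\equiv1$; or*

*(ii) $g=1_{(0,\infty)}$, $b_2>0$, and $W$ is a continuous, nonnegative, nondecreasing function of $b_1\sin\varphi_2+b_2\sin\varphi_1$.*

*Then, for some $c\ge0$,*

$$\int\!\!\int_0^S W\,g(b_1+\langle t_1,z\rangle)\,g(b_2+\langle t_2,z\rangle)\,f\;d\varphi_1\,df=-c\,z^\perp. \tag{6}$$

*Proof.* **1.** *Reduction to the circle.* The scalar factor in (6) depends on $f$ only through $\langle f,z\rangle$, so the integral is a multiple of $z^\perp$. To find its sign, we pair $f$ with $-f$, where $\langle f,z\rangle>0$. Write $(-\langle e,z\rangle,\langle f,z\rangle)=\rho(\cos\psi,\sin\psi)$ with $\rho>0$ and $\psi\in(0,\pi)$. Put $h=S/2$, $\varphi_1=h+\alpha$ and $\varphi_2=h-\alpha$. The scalar factor then integrates to

$$I(\psi)=\int_{-h}^hW\,A(\psi-\alpha)\,d\alpha,\qquad A(\zeta)=g\big(b_1+\rho\cos(\zeta-h)\big)\,g\big(b_2+\rho\cos(\zeta+h)\big).$$

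Replacing $f$ by $-f$ replaces $\psi$ by $-\psi$. Hence it suffices to show that $I(-\psi)\ge I(\psi)$.

**2.** *Case (i).* For $\zeta\in(0,\pi)$ we have $\cos(\zeta-h)\ge\cos(\zeta+h)$. The two arguments of $g$ therefore have the same sum in $A(\zeta)$ as in $A(-\zeta)$, and are at least as far apart in $A(\zeta)$. By log-concavity, $D(\zeta)=A(-\zeta)-A(\zeta)$ is nonnegative on $(0,\pi)$. Now

$$I(-\psi)-I(\psi)=\int_{\psi-h}^{\psi+h}D(\zeta)\,d\zeta,$$

and $D$ is odd about both $0$ and $\pi$. Any part of the interval protruding from $(0,\pi)$ is cancelled by its mirror image, and what remains is nonnegative.

**3.** *Case (ii).* Rescale so that $\rho=1$. If $b_1\ge1$, the first factor of $A$ equals one almost everywhere, and the claim follows from $\cos(\varphi_2-\psi)\ge\cos(\varphi_2+\psi)$. Assume then that $b_1<1$. For some $C>0$ and $\omega\in[0,\pi/2)$,

$$b_1\sin\varphi_2+b_2\sin\varphi_1=C\cos(\alpha+\omega),\qquad\tan\omega=\frac{b_1-b_2}{b_1+b_2}\cot h.$$

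Each nonempty superlevel set of $W$ is thus the intersection of $(-h,h)$ with an interval centered at $-\omega$, and its midpoint lies in $[-\omega,0]$.

Put $\eta_l=\arccos(-b_l)\in(\pi/2,\pi)$, $\bar\eta=(\eta_1+\eta_2)/2$ and $\delta=(\eta_1-\eta_2)/2\in[0,\pi/4)$. Then $A$ is the indicator of the intersection of two arcs, with centers $h,-h$ and radii $\eta_1,\eta_2$. This intersection has at most two components. The first is

$$\big(\max(h-\eta_1,\,-h-\eta_2),\ \eta_2-h\big),\quad\text{with midpoint in }[-h,0].$$

The second is

$$(-h-\eta_2,\ h+\eta_1-2\pi),\quad\text{with midpoint }-\pi+\delta,$$

and is present only if $h>\pi-\bar\eta$. In that event,

$$\tan\omega=\tan\delta\,\frac{\tan(\pi-\bar\eta)}{\tan h}\le\tan\delta,$$

so $\omega\le\delta$. In all cases, therefore, the midpoint of a superlevel set and the midpoint of a component have a sum $\zeta_0\in[-\pi,0]$.

Decomposing $W$ into its superlevel sets expresses $I$ as a positive mixture of convolutions of two arcs. Each such convolution is a nondecreasing function of $\cos(\psi-\zeta_0)$. Since $\cos(-\psi-\zeta_0)-\cos(\psi-\zeta_0)=-2\sin\psi\sin\zeta_0\ge0$, the claim follows. ∎

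## 5 Flatter Weights Give Smaller Errors

### 5.1 Unbounded Case: The minimax-rate estimator

**Theorem 1.** *Under Assumption U, if $a'\preceq a$, then*

$$\Pr\big(\theta(a')>\varepsilon\big)\le\Pr\big(\theta(a)>\varepsilon\big)\qquad\text{for all }\varepsilon\ge0.$$

*Unless $a'$ and $a$ are proportional, the inequality is strict for every $\varepsilon\in(0,\pi/2)$.*

*Proof.* By the Karush–Kuhn–Tucker (KKT) conditions, $w(a)$ is a nonnegative combination of the $u_i$, so $\theta(a)<\pi/2$. Let $L$ be smooth and nondecreasing, with $L'$ compactly supported in $(0,\pi/2)$. For $w\ne0$ write $\hat w=w/\|w\|$, $\theta=\angle(w,y)$ and $F(w)=L(\theta)$, so that

$$\nabla F(w)=-\frac{L'(\theta)}{\|w\|\sin\theta}\,(y-\cos\theta\,\hat w). \tag{7}$$

We study the risk $R(a)=\mathbb E\,F(w(a))$.

**1.** *The derivative splits over pairs of constraints.* For a linearly independent family $(u_j)_{j\in J}$, let $(v_j)_{j\in J}$ be the dual basis of its span, and write $\sum_Ja_jv_j=\sum_J\lambda_ju_j$. The weights for which this vector is feasible and all $\lambda_j\ge0$ form a convex polyhedral set, on which the vector equals $w(a)$. These sets cover all weights, by KKT and Carathéodory's theorem. Hence $w(\cdot)$ is continuous and piecewise linear, and $R$ is continuous.

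For fixed $a$, we may choose $J$ with all $\lambda_j>0$. Almost surely no other constraint is tight, since each $u_i$ with $i\notin J$ is independent of the candidate vector determined by $J$. Then $J$ is unique and is unchanged near $a$. Define

$$\xi_{ij}=1\{i,j\in J\}\,\|w\|^{-2}\,\langle\nabla F(w),\lambda_jv_i-\lambda_iv_j\rangle,\qquad\Omega_{ij}(a)=\mathbb E\,\xi_{ij}.$$

From $\dot w=\sum_J\dot a_iv_i$ and $\|w\|^2=\sum_J\lambda_ja_j$ we obtain, summing over indices in $J$,

$$\sum_{i>j}c_{ij}(\lambda_jv_i-\lambda_iv_j)=\|w\|^2\dot w-\Big(\sum_i\dot a_i\lambda_i\Big)w.$$

Since $\nabla F(w)\perp w$, it follows that almost surely, for almost every $\sigma$,

$$\frac{d}{d\sigma}F\big(w(a(\sigma))\big)=\sum_{i>j}c_{ij}\,\xi_{ij}. \tag{8}$$

To check integrability, let $\partial_iF$ denote the derivative of $F(w(a))$ in $a_i$. As $\lambda_ja_j\le\|w\|^2$, we have $|\xi_{ij}|\le|\partial_iF|/a_j+|\partial_jF|/a_i$. When $a_i$ alone varies, $w$ traces at most $2^N$ straight pieces, so $\hat w$ travels a distance of at most $2^N\pi$. Thus $\int|\partial_iF|\,da_i\le2^N\pi\max L'$, and $\mathbb E|\xi_{ij}|$ is locally integrable in $a$.

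Points 2–4 show that $\Omega_{ij}(a)\ge0$ for almost every $a$ with $a_i>a_j$. For this purpose we rename the pair $(i,j)$ as $(1,2)$.

**2.** *The multipliers serve as coordinates.* Freeze $u_j$ and $a_j$ for $j\ge3$. Fix $K\subset\{3,\dots,N\}$ of size $m\le n-2$, and a continuous $\chi\ge0$ with compact support in $\{a_1>a_2>0\}$. It suffices to prove the nonnegativity of

$$Z=\int\chi(a_1,a_2)\;\mathbb E_{u_1,u_2}\big[\xi_{12}\,1\{J=\{1,2\}\cup K\}\big]\,da_1\,da_2,$$

which converges absolutely by point 1.

Let $P$ be the orthogonal projection onto $V=\{u_j:j\in K\}^\perp$. Let $\mathcal F$ be the set of points at which the constraints in $K$ are tight and the other frozen constraints hold strictly. Let $\mathcal N$ be the cone of positive combinations of $(u_j)_{j\in K}$, with $\mathcal N=\{0\}$ if $m=0$. Setting $p_l=\lambda_lu_l$, the KKT conditions read

$$p_1+p_2=w-q,\qquad w\in\mathcal F,\quad q\in\mathcal N,\quad a_l=\langle u_l,w\rangle\quad(l=1,2). \tag{9}$$

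Because $\mathcal F$ is parallel to $V$ and $\mathcal N\subset V^\perp$, the map $(w,q)\mapsto w-q$ is an isometry. So $(p_1,p_2)$ determines $w$, $q$ and $(u_1,u_2,a_1,a_2)$, and may replace the latter as the variable of integration.

For fixed $u_1,u_2$, the map $(\lambda_1,\lambda_2)\mapsto(a_1,a_2)$ is affine, and its matrix is the Gramian $G$ of $Pu_1,Pu_2$. Polar coordinates therefore give

$$du_1\,du_2\,da_1\,da_2=\det G\;(\lambda_1\lambda_2)^{1-n}\,dw\,dq\,dp_1.$$

The vectors $v_1,v_2$ form the basis dual to $Pu_1,Pu_2$, and $Pw=Pp_1+Pp_2$. Inverting $G$, we find

$$\det G\,(\lambda_2v_1-\lambda_1v_2)=\langle Pu_2,Pw\rangle Pu_1-\langle Pu_1,Pw\rangle Pu_2=\frac{\|Pw\|^2}{\lambda_1\lambda_2}\,Qp_1,$$

where $Q$ is the orthogonal projection onto $V\cap w^\perp$. With (7), this gives, for a constant $C_n>0$,

$$Z=C_n\int_{\mathcal F}\frac{L'(\theta)\,\|Pw\|^2}{\|w\|^3\sin\theta}\,Y(w)\,dw,$$

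$$Y(w)=-\int_{\mathcal N}\int\chi\,(\lambda_1\lambda_2)^{-n}\,1\{\langle p_1,y\rangle>0,\ \langle p_2,y\rangle>0\}\,\langle Qy,p_1\rangle\,dp_1\,dq. \tag{10}$$

It remains to show that $Y(w)\ge0$. We may assume that $Pw\neq0$, that $\theta\in(0,\pi/2)$, and that (10) converges absolutely.

**3.** *If $m\ge1$, then $Y(w)\ge0$.* No $q\in\mathcal N$ is parallel to $w$, since $Pq=0$, and every such $q$ has $\langle q,w\rangle>0$. Hence $q=\mu(e+\kappa\hat w)$, with $\mu,\kappa>0$ and $e$ a unit vector in $T=w^\perp$. By homogeneity, $dq$ is the product of $\mu^{m-1}d\mu$ and a measure on the pairs $(e,\kappa)$. Fix such a pair, and note that $Q\hat w=Qe=0$.

The components of $p_1$ and $p_2$ orthogonal to $\hat w$ and $e$ are opposite. Call them $\tau f$ and $-\tau f$, with $\tau>0$ and $\|f\|=1$. Define $\varphi_l\in(0,\pi)$ and $\beta_l$ by

$$\gamma_l\triangleq-\langle p_l,e\rangle=\tau\cot\varphi_l,\qquad\nu_l\triangleq\langle p_l,\hat w\rangle=\frac{\tau\beta_l}{\sin\varphi_l}.$$

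In the notation of (5), $p_l=\tau(\beta_l\hat w+t_l)/\sin\varphi_l$. Thus $a_l=\|w\|\beta_l/\sqrt{1+\beta_l^2}$, so $\chi$ depends only on $\beta=(\beta_1,\beta_2)$, and vanishes unless $\beta_1>\beta_2>0$. Put

$$S=\varphi_1+\varphi_2,\quad\Pi=\sin\varphi_1\sin\varphi_2,\quad\rho=\tau/\Pi,\quad M=\beta_1\sin\varphi_2+\beta_2\sin\varphi_1+\kappa\sin S.$$

The remaining components of the first equation in (9) are

$$\mu=\gamma_1+\gamma_2=\rho\sin S,\qquad\|w\|=\nu_1+\nu_2+\kappa(\gamma_1+\gamma_2)=\tau M/\Pi. \tag{11}$$

In particular, $\mu>0$ amounts to $S<\pi$, and $\rho=\|w\|/M$.

In cylindrical coordinates, $d\mu\,dp_1=\tau^{n-3}\,df\,d\tau\,d\gamma_1\,d\gamma_2\,d\nu_1$. The map $(\tau,\varphi,\beta)\mapsto(\tau,\gamma,\nu)$ has Jacobian $\tau^4/\Pi^3$. The second equation in (11) eliminates $\nu_2$ on one side, with derivative $1$, and $\tau$ on the other, with derivative $M/\Pi$. Hence

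$$d\mu\,dp_1=\rho^{n+1}\,\Pi^{n-1}M^{-1}\,df\,d\varphi_1\,d\varphi_2\,d\beta_1\,d\beta_2.$$

The other factors in (10) are

$$\mu^{m-1}=(\rho\sin S)^{m-1},\qquad\lambda_1\lambda_2=\rho^2\,\Pi\sqrt{(1+\beta_1^2)(1+\beta_2^2)},\qquad\langle Qy,p_1\rangle=\rho\,\Pi\,\langle Qy,f\rangle.$$

All powers of $\Pi$ cancel, and $\rho$ is left with exponent $m+1-n$. Up to a nonnegative factor depending only on $w$, $\beta$ and $S$, the integrand is therefore

$$-M^{\,n-m-2}\,\langle Qy,f\rangle\prod_{l=1}^21\{\beta_l\cos\theta+\langle t_l,y\rangle>0\}. \tag{12}$$

Now fix $\beta$ and $S$. Since $n-m-2\ge0$, Lemma 1(ii) applies with $W=M^{n-m-2}$, $b_l=\beta_l\cos\theta$ and $z=y-\cos\theta\,\hat w$. The integral of (12) over $\varphi_1$ and $f$ is thus $c\,\langle Qy,z^\perp\rangle$ with $c\ge0$. As $y-z^\perp\in\operatorname{span}\{\hat w,e\}\subset\ker Q$, this equals $c\|Qy\|^2\ge0$.

**4.** *If $m=0$, then $Y(w)\ge0$, with a positive contribution to the risk.* Here $p_1=\tau(\beta_1\hat w+f)$ and $p_2=\tau(\beta_2\hat w-f)$, where $f$ is a unit vector orthogonal to $w$ and $\tau=\|w\|/(\beta_1+\beta_2)$. Moreover, $dp_1=\tau^n(\beta_1+\beta_2)^{-1}df\,d\beta_1\,d\beta_2$. The indicator in (10) requires $-\beta_1\cos\theta<\langle f,y\rangle<\beta_2\cos\theta$. By the symmetry $f\mapsto-f$, for almost every $\beta$ the factors involving $f$ integrate to

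$$\Gamma=\int\langle f,y\rangle\,1\{\beta_2\cos\theta<\langle f,y\rangle<\beta_1\cos\theta\}\,df\ \ge0.$$

Now average over the frozen directions and discard the terms with $m\ge1$. For almost every $a$ with $a_1>a_2$, we obtain

$$\Omega_{12}(a)\ge\int_{\|w\|>a_1}L'(\theta)\,k(w,a)\,\Gamma\prod_{j\ge3}\Pr(\langle u_j,w\rangle>a_j)\,dw=\int_0^{\pi/2}L'(\varepsilon)\,\Delta_{12}(a,\varepsilon)\,d\varepsilon. \tag{13}$$

Here $\beta_l=a_l/\sqrt{\|w\|^2-a_l^2}$, the factor $k$ is positive and continuous, and $\Delta_{12}\ge0$ results from integrating over $\|w\|$ in polar coordinates at the angle $\theta=\varepsilon$. Set $\Delta_{12}=0$ if $a_1\le a_2$. This function does not depend on $L$. It is lower semicontinuous by Fatou's lemma, since all the indicators involved are of open sets.

If $a_1>a_2$ and $a_1$ is a largest weight, then $\Delta_{12}(a,\varepsilon)>0$ for all $\varepsilon\in(0,\pi/2)$. Indeed, on the nonempty range $\max(a_1,a_2/\sin\varepsilon)<\|w\|<a_1/\sin\varepsilon$ we have $\beta_2<\tan\varepsilon<\beta_1$. So $\Gamma>0$ there, and every probability in (13) is positive as well.

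**5.** *Integration along the segment.* Return to the labeling (3), and consider the open set of pairs $(a',a)$ for which all inequalities in (3) are strict. By Fubini's theorem, for almost every such pair, each $\mathbb E|\xi_{ij}|$ is integrable along the segment, and the bounds (13) hold at almost every point of it. Then (4) and (8) give

$$R(a)-R(a')\ge c_{N1}\int_0^{\pi/2}L'(\varepsilon)\int_0^1\Delta_{N1}(a(\sigma),\varepsilon)\,d\sigma\,d\varepsilon.$$

The left side is continuous in $(a',a)$ and the right side is lower semicontinuous, so this extends to every pair satisfying (3). Since $L'\ge0$ is arbitrary,

$$\Pr(\theta(a)>\varepsilon)-\Pr(\theta(a')>\varepsilon)\ge c_{N1}\int_0^1\Delta_{N1}(a(\sigma),\varepsilon)\,d\sigma$$

for almost every $\varepsilon\in(0,\pi/2)$. Right-continuity of the left side and lower semicontinuity of the right side extend this to all such $\varepsilon$, and the case $\varepsilon=0$ of the theorem follows by right-continuity. Finally, if $a'$ and $a$ are not proportional, then $c_{N1}>0$ and $a_N(\sigma)>a_1(\sigma)$ for $\sigma>0$. The right side is then positive by point 4. ∎

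### 5.2 Bounded Case: The Chebyshev estimator

Let $N\ge n+1$, and let $\mathcal B$ be the event that the $u_i$ positively span $\mathbb R^n$. Up to a null set, this is the event that (2) has an optimum. It does not depend on the weights.

**Theorem 2.** *Under Assumption B, if $a'\preceq a$, then*

$$\Pr\big(\|x(a')-\bar x\|>\varepsilon\mid\mathcal B\big)\le\Pr\big(\|x(a)-\bar x\|>\varepsilon\mid\mathcal B\big)\qquad\text{for all }\varepsilon\ge0.$$

*Proof.* Take $\bar x=0$. Let $F(x)=L(\|x\|)$, where $L$ is smooth and nondecreasing and $L'$ has compact support in $(0,\infty)$. It suffices to show that $R(a)=\mathbb E[F(x(a))1_{\mathcal B}]$ satisfies $R(a')\le R(a)$.

**1.** *The derivative splits over pairs of constraints.* Almost surely any $n$ of the $u_i$ are linearly independent. On $\mathcal B$, a basic optimal dual solution is therefore supported on a set $J$ of exactly $n+1$ positively spanning directions. Put $\lambda_j=|\det(u_l)_{l\in J\setminus\{j\}}|$, so that $\sum_J\lambda_ju_j=0$. The matrix with rows $(u_j,a_j)$, $j\in J$, has determinant of absolute value $\Lambda=\sum_J\lambda_ja_j>0$.

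Hence the optimum is unique. It is a continuous selection from finitely many smooth functions of $a$, and so is locally Lipschitz. For fixed $a$, almost surely no constraint outside $J$ is tight.

For distinct $i,j\in J$, let $\delta_{ij}$ be the vector orthogonal to the other $n-1$ tight directions with $\langle u_i,\delta_{ij}\rangle=\lambda_j$. Then $\langle u_j,\delta_{ij}\rangle=-\lambda_i$. Differentiating the tight constraints gives $\langle u_j,\dot x\rangle=-\dot a_jr-a_j\dot r$ and $\Lambda\dot r=-r\sum_J\lambda_j\dot a_j$. Taking inner products with each $u_j$ now verifies that

$$\Lambda\dot x=-r\sum_{i>j,\ i,j\in J}c_{ij}\,\delta_{ij}.$$

Consequently,

$$R(a)-R(a')=\int_0^1\sum_{i>j}c_{ij}\,\Omega_{ij}(a(\sigma))\,d\sigma,\qquad\Omega_{ij}=-\mathbb E\big[1_{\mathcal B}1\{i,j\in J\}\,r\Lambda^{-1}\langle\nabla F,\delta_{ij}\rangle\big], \tag{14}$$

subject to the integrability checked next. We again rename the pair as $(1,2)$, with $a_1\ge a_2$.

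**2.** *The center and the radius serve as coordinates.* For $J=\{1,2\}\cup K$, substitute $s_j=\langle u_j,x\rangle+a_jr$ for $j\in J$. The Jacobian is $\Lambda$, so the contribution of $J$ to $\Omega_{12}$ is

$$-\int r\,H(x,r)\;\mathbb E\Big[1\{(u_j)_{j\in J}\text{ positively span}\}\,\langle\nabla F(x),\delta_{12}\rangle\prod_{j\in J}g(a_jr+\langle u_j,x\rangle)\Big]\,dx\,dr. \tag{15}$$

Here $H(x,r)$ is the probability that all other constraints hold. The integral converges absolutely, locally uniformly in $a$, because $\|\delta_{12}\|\le1$, $\nabla F$ has compact support, and a log-concave density is bounded with exponentially decaying tails.

**3.** *Each contribution is nonnegative.* Freeze $x$, $r$ and $(u_j)_{j\in K}$, and let $\nu$ be a unit normal to these $n-1$ directions. Then $\delta_{12}$ equals $\operatorname{sgn}\langle u_1,\nu\rangle\,\nu$ times the volume of the parallelepiped they span. Positive spanning means that the shorter arc from $u_1$ to $u_2$ crosses $\nu^\perp$ at $-e$, where $e$ is a unit vector in the cone generated by $(u_j)_{j\in K}$. Thus $u_l=t_l$ as in (5), with $T=\mathbb R^n$, and

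$$du_1\,du_2=|\langle f,\nu\rangle|\,\sin^{n-2}S\;de\,df\,d\varphi_1\,d\varphi_2. \tag{16}$$

To verify (16), suppose $\langle u_1,\nu\rangle>0$, and rescale $u_1,u_2$ to $p_1=\nu+\zeta-\gamma_1e$ and $p_2=-\nu-\zeta-\gamma_2e$, with $\zeta\perp e,\nu$. Central projection, together with polar coordinates for $p_1+p_2$, gives

$$du_1\,du_2=(\|p_1\|\|p_2\|)^{-n}(\gamma_1+\gamma_2)^{n-2}\,de\,d\gamma_1\,d\gamma_2\,d\zeta.$$

Put $\nu+\zeta=\tau f$, so that $\langle f,\nu\rangle=1/\tau$ and $d\zeta=\tau^{n-1}df$. Substituting $\gamma_l=\tau\cot\varphi_l$ and $\|p_l\|=\tau/\sin\varphi_l$ yields (16).

The signs of $\langle u_1,\nu\rangle$ and $\langle f,\nu\rangle$ agree. For fixed $e$ and $S$, the contribution to (15) is therefore a nonnegative multiple of

$$-r\,\langle x,\nu\rangle\,\Big\langle\nu,\ \int\!\!\int_0^Sg(a_1r+\langle t_1,x\rangle)\,g(a_2r+\langle t_2,x\rangle)\,f\;d\varphi_1\,df\Big\rangle.$$

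If $r>0$, Lemma 1(i) shows that the double integral is $-c\,x^\perp$ with $c\ge0$. If $r<0$, exchanging the two labels and replacing $f$ by $-f$ shows that it is $+c\,x^\perp$. Since $e\perp\nu$, the result in both cases is $c\,|r|\langle x,\nu\rangle^2\ge0$. Together with (4) and (14), this proves the theorem. ∎

## 6 Applications

### 6.1 Minimax Rate and the SVM

**Corollary 1.** *Suppose that $N\ge2$ pairs are presented i.i.d., that the difference within a presented pair is spherically symmetric and almost surely nonzero, and that the judge follows a linear cost without error.*

1. *No rule that chooses the weights in (1) from the lengths $\|d_1\|,\dots,\|d_N\|$ has a smaller value of $\Pr(\theta>\varepsilon)$ than the minimax-rate estimator, for any $\varepsilon$.*
2. *If $\|d_1\|$ is not almost surely constant and $a_i=\|d_i\|^{-\gamma}$, then $\Pr(\theta>\varepsilon)$ is strictly increasing in $\gamma\ge0$, for each $\varepsilon\in(0,\pi/2)$. In particular, it is strictly larger for the SVM ($\gamma=1$) than for the minimax-rate estimator ($\gamma=0$).*

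*Proof.* Conditionally on the lengths, Assumption U holds. We have $\mathbf 1\preceq a$ for every $a$, and lowering $\gamma$ makes the weights flatter. Apply Theorem 1 and average over the lengths. ∎

This covers alternatives drawn independently from an isotropic Gaussian law, or uniformly from a ball. A fresh comparison is mispredicted with probability $\theta/\pi$, so the test errors are ordered in the same way.

*Remark 1.* The same proof applies to binary classification with i.i.d. spherically symmetric features $X_i\neq0$ and labels $\operatorname{sgn}\langle X_i,y\rangle$. In this setting, for the hard-margin SVM without bias, it shows that the recommendation of [4] is correct for the test error itself.

The gain can be large. Fix $N$ and $a$, and let $n\to\infty$ under Assumption U. The Gramian of the $u_i$ tends to the identity in probability. Hence all constraints are tight with probability tending to one, and $\lambda\to a$ and $\|w\|\to\|a\|$ in probability. It follows that

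$$\sqrt n\,\cos\theta(a)\ \longrightarrow\ \frac{1}{\|a\|}\sum_{i=1}^Na_i|G_i|\quad\text{in distribution},$$

with independent standard normal $G_i$. The limit has mean $\sqrt{2N_{\rm eff}/\pi}$, where $N_{\rm eff}=(\sum a_i)^2/\sum a_i^2$. The minimax-rate estimator has $N_{\rm eff}=N$. For the SVM, one very short difference can bring $N_{\rm eff}$ arbitrarily close to one.

### 6.2 An Audience of Judges

The experiments in [8] pool the answers of several people. Theorem 2 accommodates a simple model of their disagreement.

**Corollary 2.** *Let $N\ge n+1$, and let all alternatives be independent with law $\mathcal N(\bar x,\sigma_0^2I)$, $\sigma_0>0$. Let each comparison be answered by a new judge, whose ideal point is drawn independently from $\mathcal N(\bar x,\sigma_1^2I)$, $\sigma_1\ge0$. Then, conditionally on $\mathcal B$, the Chebyshev center is stochastically at least as close to $\bar x$ as any estimator (2) whose weights are chosen from the lengths.*

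*Proof.* The midpoint of a presented pair is independent of its difference. Along the direction of the difference, the midpoint and the judge's ideal point have independent offsets from $\bar x$, with laws $\mathcal N(0,\sigma_0^2/2)$ and $\mathcal N(0,\sigma_1^2)$. The answer orients the pair so that the second offset is smaller than the first.

Thus $u_i$, $s_i$ and $\|d_i\|$ are independent, $u_i$ is uniform, and $g(s)\propto e^{-s^2/\sigma_0^2}\Pr(\sigma_1G<s)$, with $G$ standard normal. Both factors are log-concave, so Theorem 2 applies conditionally on the lengths. ∎

### 6.3 The Role of Isotropy

Some assumption on the differences is necessary. In $\mathbb R^2$, let $y$ be proportional to $(2,1)$, and let each $d_i$ be $(1,0)$ or $(0,2)$ with equal probability. Until both values have appeared, the two estimators agree. Afterwards the SVM returns $(1,\frac12)$, whose direction is exactly right, while the minimax-rate estimator returns $(1,1)$.

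## 7 Concluding Remarks

For independent, error-free, isotropic comparisons under a linear cost, the normalization that separates the minimax-rate estimator from the SVM is the best possible choice of weights based on the lengths. This holds for every sample size and every nondecreasing loss in the angle. The Chebyshev estimator has the corresponding property under Assumption B, which permits wrong answers but requires the comparison planes to be isotropic about the ideal point itself.

Both proofs average over two constraints while holding the others fixed, and so rely on independence. They do not cover preference graphs in which comparisons share instances. Whether the ordering survives there, or for soft margins, is left open.
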